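# AN EXTREMAL TYPES THEOREM FOR CONDITIONAL EXTREMES WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M_{n,k}(x)$ be the largest response among the $k$ nearest neighbors of $x$ in an i.i.d. sample from $(X,Z)$, where $X$ is real and has a density, and $k\sim bn^\alpha$ with $0<\alpha<1$. With no assumption on the conditional distribution of $Z$, we determine the nondegenerate limit laws that $M_{n,k}(x)$ can have outside a null set of points $x$. They form five families: the three classical types, a Weibull law whose exponent function is averaged over an interval of end points, and a normal law convolved with a possibly degenerate Weibull law. In the last two families the Weibull index is fixed by $\alpha$. All five families occur. At almost every $x$ with infinite conditional right end point, only the classical types can occur. The null set cannot be removed, since at a single point any law can be a limit.

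**Key words:** nearest neighbor, conditional extremes, induced order statistics, extremal types.

## 1. INTRODUCTION AND FORMULATION OF THE PROBLEM

The theorem of Fisher, Tippett and Gnedenko assumes nothing about the sampled distribution: if normalized maxima have a nondegenerate limit, it is of one of three types. We look for the corresponding theorem when the maximum is taken locally in a covariate.

Let $(X_i,Z_i)$, $1\le i\le n$, be independent copies of a pair $(X,Z)$ of real random variables. Write $G(z|x)$ for the conditional distribution function of $Z$, and $Z_F(x)=\sup\{z:G(z|x)<1\}$ for its right end point. Let $M_{n,k}(x)$ be the largest of the $Z_i$ attached to the $k$ smallest values of $|X_i-x|$. We call a nondegenerate distribution function $H$ a *limit at $x$* if, for some $a_n>0$ and $b_n$, which may depend on $x$,

$$P\big(a_n(M_{n,k}(x)-b_n)\le z\big)\xrightarrow{w}H(z).$$

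Gangopadhyay (1995) showed that only the three classical types arise when $k$ is of order $n^\alpha$ with $\frac12\le\alpha<\frac23$, under second order smoothness in $x$. His proof compares the neighbors with $k$ independent draws from $G(\cdot|x)$. This comparison holds for the whole vector of responses, in Hellinger distance, in two further settings. Bugni, Canay and Kim (2026) obtain it for $k=o(n^{2/3})$ under quadratic mean differentiability. Falk, Hüsler and Reiss (2010, Theorem 3.5.2) obtain it for $k=o(n^{4/5})$ under a second order expansion of the joint density. Nearest neighbor tail estimators, such as those of Gardes and Girard (2010), also rely on control of the oscillation of the tail in $x$.

For maxima of concomitants of selected order statistics, Nagaraja and David (1994) give sufficient conditions for convergence, with $k$ fixed or proportional to $n$; see also Chu, Huang and Chen (1999). For independent observations that are not identically distributed, the class of limits of maxima is infinite dimensional (Mejzler, 1956).

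These results do not say which limits are possible once the comparison with $G(\cdot|x)$ breaks down. We answer this question at almost every $x$ under only the following assumptions:

1. $X$ has a density $f$.
2. $k=k(n)\sim bn^\alpha$, where $0<b<\infty$ and $0<\alpha<1$.

Our starting point is that a scaling limit at a typical point is also seen from most nearby points. This principle comes from the theory of tangent measures (Preiss, 1987) and tangent fields (Falconer, 2002). Here it leads to two functional equations that replace max-stability, and the main work is to solve them. The proof uses the order of the real line, and vector covariates are not treated.

## 2. POSSIBLE ASYMPTOTIC DISTRIBUTIONS OF $M_{n,k}$

Put

$$\kappa=\frac1{1-\alpha}>1,\qquad \theta=1-\frac\alpha2 .$$

Let $N$ be standard normal, and let $\mathcal E$ be standard exponential and independent of $N$.

**Theorem 1**

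Under assumptions 1 and 2, there is a set $S$ with $P(X\in S)=1$ such that every limit $H$ at a point of $S$ is, up to location and scale, one of the following.

Type I: $\quad H(z)=\exp(-e^{-z})$.

Type II: $\quad H(z)=\exp(-z^{-\beta})$ for $z>0$, with $\beta>0$.

Type III: $\quad H(z)=\exp(-(-z)_+^{\beta})$, with $\beta>0$.

Type IV: $\quad H(z)=\exp\{-c\,[(1-z)_+^\kappa-(-z)_+^\kappa]\}$, with $c>0$.

Type V: $\quad H(z)=P(N-c\,\mathcal E^{\theta}\le z)$, with $c\ge0$.

Conversely, for every sequence $k$ satisfying assumption 2, each of these laws is a limit at all $x\in(0,1)$ for some pair $(X,Z)$ with $X$ uniform on $(0,1)$.

We call types I–III *classical*. The five families are distinct. A type IV law has a finite right end point, but unlike type III it is not analytic to the left of that point. A type V law has full support, but unlike type I its left tail is at least as heavy as a normal tail.

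**Theorem 2**

Under assumptions 1 and 2, $S$ can be chosen so that every limit at a point $x\in S$ with $Z_F(x)=\infty$ is classical.

The direct part of Theorem 1 is proved in Section 3, and Theorem 2 in Section 4. The first example proves the converse part. Examples 1 and 3 use the elementary Lemma 1 below.

**Example 1 (all five types occur).**

Let $X$ be uniform on $(0,1)$. For a classical $H$, take $Z$ independent of $X$ with law $H$.

For the other types, take $Z=X-W$, where $W\ge0$ is independent of $X$ and $P(W<w)\sim Cw^\gamma$ as $w\downarrow0$. By Lemma 1,

$$P(M_{n,k}(x)\le z)=E\exp\Big\{-n\int_{x-R}^{x+R}P(W<u-z)\,du\Big\}+o(1),\qquad R=\frac{k+\sqrt k\,N_n}{2n},$$

where $N_n\to N$ in distribution.

If $\gamma=\kappa-1$ and $z=x+(y-\frac12)k/n$, then $n$ times the integral tends to
$$C\kappa^{-1}b^\kappa\,[(1-y)_+^\kappa-(-y)_+^\kappa].$$
Varying $C$ gives every type IV law.

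If $\gamma=1/\theta-1$ and $z=x+(k+y\sqrt k)/(2n)$, it tends in distribution to
$$C\theta(\sqrt b/2)^{1/\theta}(N-y)_+^{1/\theta}.$$
This gives every type V law with $c>0$. The choice $W=0$ gives $c=0$.

**Example 2 (the null set is needed).**

Let $H$ be any distribution function. Let $X$ be uniform on $(-1,1)$, and let $G(z|x)=H(z)^{\kappa b^{-\kappa}|x|^{\kappa-1}}$ for $x\neq0$. The sum of $|X_i|^{\kappa-1}$ over the $k$ nearest neighbors of $0$ tends to $b^\kappa/\kappa$ in probability. Hence $P(M_{n,k}(0)\le z)\to H(z)$.

**Example 3 (a classical limit need not come from $G(\cdot|x)$).**

For $j\ge0$, let $S_j$ be the set of $x\in(0,1)$ such that $2^{j^2}x$ has fractional part less than $2^{-j}$. Take the equal mixture of two laws. Under the first, $X$ is uniform on $(0,1)$ and $Z$ is an independent standard exponential. Under the second, $P(Z>z)=1/z$ for $z\ge1$, and given $Z$ with $2^j\le Z<2^{j+1}$, $X$ is uniform on $S_j$.

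Almost every $x$ lies in only finitely many $S_j$. So $G(\cdot|x)$ has an exponential tail, and its maxima have a type I limit. However, the uniform law on $S_j$ gives an interval $I\subset(0,1)$ the mass $|I|+O(2^{-j^2})$. Lemma 1 therefore gives, for almost every $x\in(0,1)$, the type II limit

$$P(M_{n,k}(x)\le ky)\to\exp\{-1/(2f(x)y)\},\qquad y>0.$$

Thus even Theorem 2 cannot be obtained by comparison with independent draws from $G(\cdot|x)$.

## 3. PROOF OF THEOREM 1

Lemmas 1 and 2 show that a limit at a typical point is reproduced on all nearby intervals of comparable length. There are then two cases. If the interior of some interval contributes to the maximum, additivity over subintervals leads to types I–IV (Lemma 3). Otherwise the maximum comes from one edge of the neighborhood, and the normal fluctuation of that edge leads to types I–III or V (Lemma 4).

Throughout, "affine" means $z\mapsto az+d$ with $a>0$. For a nondegenerate $H$, let $z_*<z^*$ be its end points, possibly infinite. Put $L=-\log H$ and $\omega=L(z^*-)<\infty$.

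We use three standard facts; see Leadbetter, Lindgren and Rootzén (1983, Chapter 1) and de Haan and Ferreira (2006, Theorems 1.1.2 and 1.1.3).

**(F1)** Suppose $F_n\to H$ and $F_n\circ A_n\to H'$ weakly, with $A_n$ affine and both limits nondegenerate. Then $A_n$ converges to an affine $A$, and $H'=H\circ A$. In particular, $H\circ A=H$ only if $A$ is the identity.

**(F2)** If $\Gamma$ is a distribution function and $\Gamma^n\circ A_n\to H$ weakly, with $H$ nondegenerate, then $H$ is classical.

**(F3)** Let $Q$ be monotone and $B_v$ affine. Suppose that, as $v\to\infty$, $B_vQ(vy)$ has a finite nonconstant limit for all $y>0$ outside a countable set. Then the limit is $c_0+c_1(y^\rho-1)/\rho$ for some real $\rho$, read as $c_0+c_1\log y$ if $\rho=0$. This is the quantile form of (F2).

Write $\nu(I,z)=P(X\in I,\ Z>z)$.

**Lemma 1**

Let $R$ be the distance from $x$ to its $(k+1)$th nearest neighbor. Put $I=[x-R,x+R]$ and $p=\int_If$. Then the law of $(np-k)/\sqrt k$ does not depend on $x$ and converges to that of $N$. Moreover, uniformly in $x$ and $z$,

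$$P(M_{n,k}(x)\le z)=E\,e^{-n\nu(I,z)}+o(1).$$

**Proof:**

The variable $p$ is the $(k+1)$th order statistic of $n$ uniform variables, which gives the first assertion. Given $R$, the $k$ nearest pairs are i.i.d. with the law of $(X,Z)$ given $X\in I$ (Kaufmann and Reiss, 1992, Theorem 1). So the left side equals $E(1-\nu(I,z)/p)^k$. Now use $np/k\to1$ in probability, together with the bounds $|(1-y)^k-e^{-ky}|\le1/k$ for $0\le y\le1$ and $|e^{-y}-e^{-cy}|\le|\log c|$ for $y\ge0$.

Q.E.D.

Fix $x_0$ with $f(x_0)>0$, and put

$$h_n=\frac{k}{nf(x_0)},\qquad \varepsilon_n=\frac1{2\sqrt k},\qquad \Lambda_n(I,z)=n\,\nu(x_0+h_nI,\,z).$$

Let $H$ be a limit at $x_0$. A *window* for $I=[s,t]$ is a sequence $(s_n,t_n,A_n)$, with $s_n\to s$, $t_n\to t$ and $A_n$ affine, such that the functions

$$\Phi_n(z)=E\exp\big\{-\lambda\Lambda_n([s_n-\varepsilon_n\lambda^{-\theta}N,\ t_n+\varepsilon_n\lambda^{-\theta}N],\,z)\big\},\qquad\lambda=|I|^{-\kappa},\tag{3.1}$$

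satisfy $\Phi_n\circ A_n\to H$ at the continuity points of $H$. An interval with reversed end points is taken to be empty.

Suppose that the compact interval $J'$ lies in the interior of $I$, and that $I$ lies in the interior of $J''$. Then, uniformly in $z$,

$$e^{-\lambda\Lambda_n(J'',z)}-o(1)\le\Phi_n(z)\le e^{-\lambda\Lambda_n(J',z)}+o(1).\tag{3.2}$$

**Lemma 2**

There is a set $S$ with $P(X\in S)=1$ such that the following holds whenever $H$ is a limit at $x_0\in S$. For each $\ell>0$ there are Borel sets $D_n(\ell)$ with two properties:

(i) The Lebesgue measure of $[-C,C]\setminus D_n(\ell)$ tends to $0$ for every $C$.

(ii) If $t_n\in D_n(\ell)$ and $t_n\to t$, then the $t_n$ are the right end points of a window for $[t-\ell,t]$. The same holds along subsequences.

In particular, every compact interval of positive length has a window.

**Proof:**

For a distribution function $H'$, let $d_n(x,H')$ be the infimum of the Lévy distances between $H'$ and the laws of the affine images of $M_{n,k}(x)$. Rational coefficients suffice, so this is a Borel function of $x$. Take a dense sequence $H_j$ of distribution functions, and put

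$$E_{ijm}=\{x:\ d_n(x,H_j)<1/i\text{ for all }n\ge m\}.$$

Let $S$ consist of the Lebesgue points of $f$ with $f>0$ that are density points of every $E_{ijm}$ containing them. Then $P(X\in S)=1$.

Let $H$ be a limit at $x_0\in S$. For every $i$, the point $x_0$ belongs to some $E_{ijm}$ with $H_j$ within $1/i$ of $H$. Hence

$$\delta_n(u):=d_n(x_0+h_nu,H)\to0\quad\text{locally in measure}.$$

Also $f_n(u):=f(x_0+h_nu)/f(x_0)\to1$ in $L^1_{\rm loc}$. By Fubini's theorem, for each $C$,

$$r_{n,C}(u):=\varepsilon_n^{-1}\int_{|w-u|\le C\varepsilon_n}|f_n(w)-1|\,dw\to0\quad\text{in }L^1_{\rm loc}.$$

For bounded $t$ and large $n$, let $s_n(t)$ be the smallest $s$ with $\int_s^tf_n=1$. Then $s_n(t)\to t-1$ locally uniformly. The map $s_n$ is nondecreasing and locally preserves the measure $f_n(u)\,du$. Taking preimages under the midpoint map $t\mapsto(s_n(t)+t)/2$ at most doubles Lebesgue measure. Therefore

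$$r_{n,C}(t),\qquad r_{n,C}(s_n(t)),\qquad\delta_n\big((s_n(t)+t)/2\big)$$

all tend to $0$ locally in measure. A diagonal argument gives sets $D_n(1)$ satisfying (i) on which these quantities tend to $0$ uniformly, for every $C$.

Let $t_n\in D_n(1)$ converge, and put $s_n=s_n(t_n)$. Apply Lemma 1 at $x_n=x_0+h_n(s_n+t_n)/2$, writing $R=h_n\{(t_n-s_n)/2+\varepsilon_nN_n\}$. For fixed $y$,

$$nP\big(X\in x_0+h_n[s_n-\varepsilon_ny,\ t_n+\varepsilon_ny]\big)=k+\sqrt k\,(y+o(1)),$$

so $N_n\to N$ in distribution. The integrand in Lemma 1 is a monotone function of $N_n$ with values in $[0,1]$. We may therefore replace $N_n$ by $N$, with an error that is $o(1)$ uniformly in $z$. Since $d_n(x_n,H)\to0$, this proves (ii) for $\ell=1$.

For general $\ell$, put $\lambda=\ell^{-\kappa}$ and $n'=\lfloor\lambda n\rfloor$. Then

$$n'/n\to\lambda,\qquad h_{n'}/h_n\to\ell,\qquad \varepsilon_{n'}h_{n'}/(\varepsilon_nh_n)\to\lambda^{-\theta}.$$

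So we may take $D_n(\ell)=(h_{n'}/h_n)D_{n'}(1)$.

Q.E.D.

**Lemma 3**

Let $U$ be a bounded open interval. Let $\Lambda$ be a nonzero measure on $U\times(z_*,\infty)$, write $\Lambda(J,z)=\Lambda(J\times(z,\infty))$, and assume that $\Lambda(U,z)<\infty$ for $z>z_*$. Call $J=(s,t)$ *admissible* if $s,t\in U$ and $\Lambda$ has no mass on the vertical lines through $s$ and $t$. Suppose that each admissible $J$ satisfies one of the following for all $z>z_*$:

(a) $\Lambda(J,z)=|J|^\kappa L(A_Jz)$ for an affine $A_J$. We then call $J$ *regular*.

(b) $\Lambda(J,z)\le\omega|J|^\kappa$.

Then $H$ is classical or of type IV.

Suppose further that $H$ is of type IV with parameter $c$, and that a regular $J$ has an admissible middle third $J'$. If $z'$ is the smallest zero of $\Lambda(J',\cdot)$, then

$$\Lambda(J,z')=c\,|J'|^\kappa.\tag{3.3}$$

**Proof:**

*Step 1: the local tails.* Write $\Lambda(du,dz)=m(du)K(u,dz)$, with $m$ finite and $K(u,\cdot)\ne0$. Put $K(u,z)=K(u,(z,\infty))$ and $J_r=(u-r,u+r)$. By the differentiation theorem for measures, $m$-almost every $u$ satisfies

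$$\liminf_{r\to0}m(J_r)/r>0,\qquad\Lambda(J_r,z)/m(J_r)\to K(u,z)<\infty$$

at all continuity points $z>z_*$. Fix such a $u$. Since $\kappa>1$, (b) fails for small $r$. So all small admissible $J_r$ are regular.

The function $(2r)^\kappa/m(J_r)$ tends to $0$ with $r$, is left continuous, and has only downward jumps. It therefore takes every small positive value. All but countably many of these values are taken at admissible $r$. Hence there are affine maps $A_v$ such that

$$v^{-1}L(A_vz)\to K(u,z)\qquad(v\to\infty)\tag{3.4}$$

at continuity points $z>z_*$. For an omitted value of $v$, use the map belonging to a value within distance $1$.

Put
$$Q(y)=\inf\{z:L(z)\le y\},\qquad y_0=K(u,z_*+),\qquad R(y)=\inf\{z>z_*:K(u,z)\le y\}.$$
Inverting (3.4) gives

$$A_v^{-1}Q(vy)\to R(y)>z_*\quad(y<y_0),\qquad\limsup_{v\to\infty} A_v^{-1}Q(vy)\le z_*\quad(y>y_0),\tag{3.5}$$

the first relation holding at continuity points of $R$. Let $\Delta(y)=Q(y)-Q(2y)$.

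Suppose first that $R$ is not constant on $(0,y_0)$. Choose $a>1$ so that it is not constant on $(0,y_0/a)$ either. For $y<y_0/a$, we have $A_{av}^{-1}Q(avy)\to R(y)$ and $A_v^{-1}Q(avy)\to R(ay)$. Hence the coefficients of $A_v^{-1}A_{av}$ converge. The identity

$$A_v^{-1}Q(vy)=(A_v^{-1}A_{av})\,A_{av}^{-1}Q(av\cdot y/a)$$

then extends the convergence to $y<ay_0$, and by iteration to all $y$ outside a countable set. Fact (F3) applies with some real $\rho$, and $\Delta(2y)/\Delta(y)\to2^\rho$ as $y\to\infty$.

Suppose instead that $R$ equals a constant $g$ on $(0,y_0)$. Then $y_0<\infty$ and $K(u,z)=y_01\{z<g\}$. Apply (3.5) at $y$, $2y$ and $4y$, where $2y<y_0<4y$. This shows that, at infinity, $\Delta$ is eventually positive and $\Delta(2\,\cdot)/\Delta\to\infty$. In this case put $\rho=\infty$.

In both cases $\rho$ is determined by $H$, so it does not depend on $u$. If $\rho>0$, then $\Delta$ is unbounded at infinity, and so $z_*=-\infty$. Inverting the limit, we obtain measurable functions $C>0$ and $g$ such that

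$$K(u,z)=C(u)\,\chi_{g(u)}(z),\qquad z>z_*,$$

for $m$-almost every $u$. If $\rho=0$, then $\chi$ is the *exponential kernel* $\chi_g(z)=e^{-gz}$, with $g>0$. Otherwise it is the *power kernel* with exponent $\gamma=1/\rho$ and $g\in\mathbb R$:

$$\chi_g(z)=(g-z)^\gamma1\{z<g\}\quad(\gamma\ge0),\qquad\chi_g(z)=\begin{cases}(z-g)^\gamma,&z>g\\ \infty,&z\le g\end{cases}\quad(\gamma<0).$$

*Step 2: mixing measures.* For a measure $\pi$ on the parameter space of $g$, put $\hat\pi(z)=\int\chi_g(z)\,\pi(dg)$. When $\gamma\ge0$ this is a Weyl fractional integral, and it determines $\pi$ if it is finite on $\mathbb R$. In the other cases it is a Laplace transform or an iterated Laplace transform. It then determines $\pi$ from any right half-line on which it is finite.

For $Az=az+d$, define $T_A\pi$ by

$$\int\varphi\,d(T_A\pi)=\int a^\gamma\varphi\Big(\frac{g-d}a\Big)\pi(dg)\qquad\text{or}\qquad\int\varphi\,d(T_A\pi)=\int e^{-gd}\varphi(ag)\,\pi(dg),$$

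for the power and exponential kernels respectively. The transform of $T_A\pi$ is $\hat\pi\circ A$.

Let $\pi_J$ be the image under $g$ of the measure $C(u)\,m(du)$ restricted to $J$. It is locally finite and additive in $J$, and $\hat\pi_J=\Lambda(J,\cdot)$ on $(z_*,\infty)$. For regular $J$, the measure $|J|^{-\kappa}T_{A_J^{-1}}\pi_J$ has transform $L$ on $A_J((z_*,\infty))$. By uniqueness it is the same measure $\pi$ for all regular $J$. We claim that

$$L=\hat\pi\ \text{ on }\mathbb R,\qquad\pi_J=|J|^\kappa T_{A_J}\pi\ \text{ for regular }J.\tag{3.6}$$

Indeed, by (3.4), $L$ is finite and unbounded on the union of the half-lines $A_J((z_*,\infty))$. So $L$ and $\hat\pi$ agree on that union and are both infinite outside it.

Two more consequences of differentiation will be used. For $m$-almost every $u$,

$$\pi_{J_r}/m(J_r)\to C(u)\,\delta_{g(u)}\quad\text{vaguely}.\tag{3.7}$$

For Lebesgue almost every $t\in U$, both $r^{-1}\pi_{(t,t+r)}$ and $r^{-1}\pi_{(t-r,t)}$ tend vaguely to $w(t)\delta_{g(t)}$. Here $w\ge0$ is $C$ times the density of the absolutely continuous part of $m$.

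From now on, assume that $H$ is not classical. Then $\pi$ is not a point mass, because a point mass would make $H$ classical or, if $\gamma=0$, make $L$ bounded.

*Step 3: a differential equation.* The derivative of $T_A\pi$ at the identity, in the direction $pz+q$, is the distribution

$$\mathcal D_{p,q}\pi=\gamma p\,\pi+((pg+q)\pi)'\qquad\text{or}\qquad\mathcal D_{p,q}\pi=-qg\,\pi-p\,(g\pi)',$$

for the power and exponential kernels respectively.

Choose an admissible $(s_0,t_0)$ for which (b) fails. Then (b) fails for all nearby admissible intervals, so these are regular. Let $J=(s,t)$ be one of them, with $s$ and $t$ points at which the Lebesgue derivatives above exist.

For admissible $J^+=(s,t+r)$ with $r$ small, (3.6) gives

$$\pi_{J^+}=(1+r/|J|)^\kappa\,T_{B_r}\pi_J,\qquad B_r=A_J^{-1}A_{J^+}.$$

As $r\to0$, we have $L\circ A_{J^+}\to L\circ A_J$ on $(z_*,\infty)$, so $B_r$ tends to the identity. If $z_*=-\infty$ this follows from (F1). Otherwise it holds because $L=\hat\pi$ is continuous and strictly decreasing on $(z_*,\infty)$.

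Write $B_rz=z+p_rz+q_r$. Divide $\pi_{J^+}-\pi_J$ by $r+|p_r|+|q_r|$ and pass to a subsequence. This gives

$$e\,w(t)\,\delta_{g(t)}=\frac{e\kappa}{|J|}\pi_J+\mathcal D_{p,q}\pi_J$$

for some numbers $e\ge0$, $p$, $q$ with $e+|p|+|q|=1$.

Suppose that $e\,w(t)=0$. Then $(p,q)\ne(0,0)$, since $\pi_J\neq0$. Let $(B^y)_{y\in\mathbb R}$ be the group of affine maps generated by $pz+q$. Integrating the equation gives $T_{B^y}\pi_J=\exp(-e\kappa y/|J|)\,\pi_J$. If $e=0$, this contradicts (F1). If $e>0$, every power of $H$ is of the type of $H$, so $H$ is classical by (F2). Hence $e\,w(t)>0$.

The same argument applies at $s$. Thus, for almost every pair $(s,t)$ near $(s_0,t_0)$, we have $w(s),w(t)>0$ and, after rescaling $p$ and $q$,

$$\pi_J+\mathcal D_{p,q}\pi_J=c'\delta_y\qquad\text{for both }y=g(s)\text{ and }y=g(t).\tag{3.8}$$

The constants $p$, $q$ and $c'>0$ depend on $J$ and on the end point. Moreover,

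$$\text{for some such pair, either }g(s)\ne g(t)\text{ or }\pi_J\text{ has an atom at }g(t).\tag{3.9}$$

Indeed, if $g(s)=g(t)$ for almost all pairs, then $g$ is almost everywhere constant near $t_0$, where $w>0$ almost everywhere.

*Step 4: the exponential kernel is impossible.* Here (3.8) reads
$$(1-qg)\pi_J-p(g\pi_J)'=c'\delta_y.$$

If $p=0$, then $\pi_J$ has at most two support points, hence exactly two. Cut $J$ into admissible intervals $J_1$ and $J_2$. Since $\omega=0$, each nonzero $\pi_{J_i}$ equals $(|J_i|/|J|)^\kappa T_{B_i}\pi_J$ for an affine $B_i$. Its support lies in that of $\pi_J$, so $B_iz=z+d_i$. The convex function $\sum_i(|J_i|/|J|)^\kappa e^{-gd_i}$, summed over the nonzero pieces, is then less than $1$ at $g=0$ and equal to $1$ at two positive points. This is impossible.

So $p\ne0$ in every instance of (3.8). Then $\pi_J$ has a density whose only discontinuity is a jump at $y$. This holds for both $y=g(s)$ and $y=g(t)$, which contradicts (3.9).

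*Step 5: for the power kernel, $\pi$ is uniform on an interval.* With $\sigma(g)=pg+q$, equation (3.8) reads

$$(1+\gamma p)\pi_J+(\sigma\pi_J)'=c'\delta_y.\tag{3.10}$$

We have $\sigma\not\equiv0$, since $\pi_J$ is not a point mass. Away from $y$ and any zero of $\sigma$, the measure $\pi_J$ has a smooth density. If $\sigma$ has a zero $g_0$, this density is a multiple of $|g-g_0|^\eta$ on each remaining interval, where $\eta=-1-\gamma-1/p$.

Suppose that $y=g_0$. The density is not identically zero, so local finiteness gives $\eta>-1$. Then $\sigma\pi_J$ is a locally absolutely continuous function, and (3.10) forces $\pi_J$ to have an atom at $g_0$. Choose $u\in J$ as in Step 1, satisfying (3.7) and with $g(u)\ne g_0$. For small admissible $r$, the measure $\pi_{J_r}$ is a multiple of an affine image of $\pi_J$, and $\pi_{J_r}\le\pi_J$. So its atom is also at $g_0$, and on each side of $g_0$ it is a multiple of $|g-g_0|^\eta dg$. This contradicts (3.7).

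Hence $\sigma(y)\ne0$ in every instance of (3.10). Near $y$, the measure $\pi_J$ then has a density with finite and unequal one-sided limits. By (3.9), we can choose $J$ with $g(s)\ne g(t)$. In the equation for $y=g(t)$, the jump at $g(s)$ forces $g_0=g(s)$ and $\eta=0$. So the density of $\pi$ is piecewise constant, with two jumps.

This density vanishes on the right half-line, since $\hat\pi$ is finite somewhere. Suppose it were positive on the left half-line. Then the densities $\psi$ of all regular $\pi_{J_r}$ would satisfy $\psi(g')\ge c''\psi(g)$ for $g'<g$, with one constant $c''>0$. This also contradicts (3.7). Thus $\pi$ is a multiple of Lebesgue measure on a bounded interval, and $\omega=0$.

*Step 6: the exponent.* For regular $J$, let $l_J$ be the length of the support of $\pi_J$. By (3.6), the density of $\pi_J$ on its support is a fixed constant times $|J|^\kappa l_J^{-\gamma-1}$.

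Cut $J$ into admissible intervals $J_1$ and $J_2$. Each $\pi_{J_i}$ is zero or uniform on an interval, and their sum is uniform on an interval. So either every nonzero summand has the same support as $\pi_J$, or the two supports tile it and all three densities are equal. The first alternative would give $|J|^\kappa\le|J_1|^\kappa+|J_2|^\kappa$, which is false. The second gives $\gamma\neq-1$ and

$$\frac{l_{J_i}}{l_J}=\Big(\frac{|J_i|}{|J|}\Big)^{\kappa/(\gamma+1)},\qquad l_{J_1}+l_{J_2}=l_J.$$

Hence $\gamma=\kappa-1$. Up to an affine change of variable, $L$ is therefore a multiple of $\int_0^1(g-z)_+^{\kappa-1}dg$, which is type IV.

Finally, cut $J$ into admissible thirds. Their supports tile that of $\pi_J$ and have equal lengths. Adjacent thirds have adjacent supports, so the middle third has the middle support. Thus $z'$ corresponds to the point $2/3$ in the standard form of type IV, where $L=c\,3^{-\kappa}$. This proves (3.3).

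Q.E.D.

**Lemma 4**

Let $\Psi(u,\cdot)$, $u\in\mathbb R$, be distribution functions that are nonincreasing in $u$. Put

$$H_{v,\lambda}(z)=E\big[\Psi(v+\lambda^{-\theta}N,\,z)^\lambda\big].$$

Suppose that $H_{0,1}=H$, and that $H_{v,\lambda}$ is of the type of $H$ for all $v\in\mathbb R$ and $\lambda\ge1$. Then $H$ is classical or of type V.

**Proof:**

Let $M_{v,\lambda}$ have law $H_{v,\lambda}$, and put $M=M_{0,1}$. Write
$$M_{v,\lambda}\overset d=a(v,\lambda)M+d(v,\lambda).$$
The coefficients are continuous by (F1). Nondegenerate normal laws have the same null sets, so all the $H_{v,\lambda}$ have the same end points. There are two cases.

*Case 1: both end points are infinite.* The quantiles of $M$ are unbounded in both directions, and $M_{v,1}$ is stochastically nondecreasing in $v$. Hence $a(v,1)=1$. Put $T(z)=z$.

*Case 2: some end point is finite.* Move it to $0$. Then $d(v,\lambda)=0$. Put $T(z)=\log z$ if it is the left end point, and $T(z)=-\log(-z)$ if it is the right one. The value $T(0)$ is infinite.

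In both cases $T(M_{v,1})\overset d=T(M)+B(v)$, where $B$ is continuous and nondecreasing and $B(0)=0$. We show that $B$ is linear. Put

$$\phi(v,\xi)=E\big[e^{i\xi T(M_{v,1})};\ T(M_{v,1})\text{ finite}\big]=e^{i\xi B(v)}\phi(0,\xi).$$

Fix a small $\xi\ne0$ with $\phi(0,\pm\xi)\ne0$. As a function of $v$, each of $\phi(v,\pm\xi)$ is the convolution of the normal density with a function bounded by $1$. It therefore extends to an entire function bounded by $\exp\{(\operatorname{Im}v)^2/2\}$. So $e^{i\xi B}$ and $e^{-i\xi B}$ extend to entire functions of order at most $2$, and their product is $1$. By Hadamard's factorization theorem, $B$ is a polynomial of degree at most $2$. Since it is monotone, $B(v)=cv$ with $c\ge0$.

Let $\tilde\Psi(u,\cdot)$ be the distribution function of the image of $\Psi(u,\cdot)$ under $T$. We have shown that

$$E\tilde\Psi(w+v+N,\,z+cv)=E\tilde\Psi(w+N,\,z)\qquad\text{for all }w,v,z.$$

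Convolution with the normal density is injective on bounded functions. Hence $\tilde\Psi(u+v,z+cv)=\tilde\Psi(u,z)$ for almost all $u$. By Fubini's theorem and right continuity, $\tilde\Psi(u,z)=\Gamma(z-cu)$ for almost every $u$, where $\Gamma$ is a distribution function on the extended line. Thus

$$T(M_{0,\lambda})\overset d=Y_\lambda+c\lambda^{-\theta}N,\tag{3.11}$$

where $Y_\lambda$ has law $\Gamma^\lambda$ and is independent of $N$.

In Case 2, let $\lambda\to\infty$ in (3.11). This gives $T^{-1}(Y_\lambda)/a(0,\lambda)\to M$ in distribution, so $H$ is classical by (F2). In Case 1 with $c=0$, we have $H_{0,\lambda}=H^\lambda$, and $H$ is again classical.

There remains Case 1 with $c>0$. Put
$$a_\lambda=a(0,\lambda),\qquad V_\lambda=\frac{Y_\lambda-d(0,\lambda)}{a_\lambda},\qquad\tau_\lambda=\frac{c\lambda^{-\theta}}{a_\lambda}.$$
Then $M\overset d=V_\lambda+\tau_\lambda N$, and so

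$$Ee^{i\xi V_\lambda}=e^{\tau_\lambda^2\xi^2/2}\,Ee^{i\xi M}.\tag{3.12}$$

In particular, the continuous function $\tau_\lambda$ is bounded. We claim that it converges as $\lambda\to\infty$. If it is injective, then it is monotone and the claim holds.

Otherwise $\tau_\lambda=\tau_{\lambda'}$ for some $\lambda<\lambda'$. By (3.12), $Y_{\lambda'}\overset d=rY_\lambda+d$ for some $d$, with $r=(\lambda'/\lambda)^{-\theta}<1$. Since $Y_{\lambda'}$ is stochastically at least as large as $Y_\lambda$, every quantile of $Y_\lambda$ is at most $d/(1-r)$. So $\Gamma$ has a finite right end point, and all the $V_\lambda$ are bounded above. But if $\tau_{\lambda_1}<\tau_{\lambda_2}$, then (3.12) represents $V_{\lambda_1}$ as $V_{\lambda_2}$ plus an independent nondegenerate normal variable, which is unbounded above. Hence $\tau_\lambda$ is constant, and the claim holds again.

Let $\tau=\lim\tau_\lambda$. By (3.12) and Lévy's continuity theorem, $V_\lambda$ converges in distribution to some $V$, and $M\overset d=V+\tau N$ with independent summands. If $V$ is degenerate, then $H$ is normal, which is type V. Otherwise the distribution function $H_V$ of $V$ is classical by (F2).

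If $\tau=0$, then $H=H_V$. If $\tau>0$, then $a_{2\lambda}/a_\lambda\to2^{-\theta}$. By (F1), $H_V^2(z)=H_V(2^\theta z+d)$ for some $d$. Among the classical laws, only type III with $\beta=1/\theta$ has this property. So $V$ is an affine image of $-\mathcal E^\theta$, and $H$ is of type V.

Q.E.D.

**Proof of Theorem 1**

Let $S$ be as in Lemma 2, and let $H$ be a limit at $x_0\in S$.

*Case A: for some window $(s_n,t_n,A_n)$ for an interval $I$, some compact interval $J_0$ in the interior $U$ of $I$, and some $z>z_*$, we have $\limsup\Lambda_n(J_0,A_nz)>0$.*

By (3.2), $\limsup\Lambda_n(J,A_nz)\le|I|^\kappa L(z)$ for every compact interval $J\subset U$ and every continuity point $z>z_*$ of $H$. Also $L(z)\to0$ as $z\to\infty$. Along a subsequence, the measures with tails $\Lambda_n(J,A_nz)$ therefore converge vaguely on $U\times(z_*,\infty)$ to a nonzero measure $\Lambda$, with no mass escaping to $z=\infty$. The limit satisfies $\Lambda(U,z)<\infty$ for $z>z_*$.

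We check the hypothesis of Lemma 3. Let $J$ be admissible. Take a window for its closure, with functions $\Phi_n$ and affine maps $B_n$. By (3.2),

$$(\Phi_n\circ B_n)(B_n^{-1}A_nz)\to\exp\{-|J|^{-\kappa}\Lambda(J,z)\}>0\tag{3.13}$$

for all $z>z_*$ outside a countable set, while $\Phi_n\circ B_n\to H$. Along a further subsequence, $B_n^{-1}A_n$ converges pointwise in $[-\infty,\infty]$. There are three possibilities.

- The limit is affine. Then (a) holds.
- The limit is a finite constant $d$. Then the right side of (3.13) lies in $[H(d-),H(d)]$. It tends to $1$ as $z\to\infty$, so $d\ge z^*$, and (b) holds.
- The limit is infinite except at one point at most. Positivity in (3.13) then forces it to be $+\infty$ on $(z_*,\infty)$. So $\Lambda(J,\cdot)=0$, and (b) holds.

By Lemma 3, $H$ is classical or of type IV.

*Case B: Case A does not occur.*

We first show that one edge dominates. Fix a continuity point $z_1$ of $H$ in $(z_*,z^*)$, and call $A_nz_1$ the *level* of a window. At its level, $\Lambda_n$ tends to $0$ on compact subsets of the interior of the interval.

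Let $y_n$ be the level of a window for $[-1,1]$. Then $\Lambda_n([-\frac12,\frac12],y_n)\to0$, while (3.2) gives $\liminf\Lambda_n([-\frac32,\frac32],y_n)\ge L(z_1)>0$. The definitions of $S$ and of a window are symmetric under reflection of $X$. So, after passing to a subsequence and reflecting if necessary,

$$\liminf\Lambda_n([\tfrac12,\tfrac32],y_n)>0.$$

Let $t>2$, and let $y_n(t)$ be the level of a window for $[0,t]$. Since $\Lambda_n([\frac12,\frac32],y_n(t))\to0$, we have $y_n(t)>y_n$ eventually. Hence $\Lambda_n([-\frac12,\frac12],y_n(t))\to0$ as well. With (3.2), this gives for every small $\epsilon>0$

$$\Lambda_n([0,t-\epsilon],y_n(t))\to0,\qquad\liminf\Lambda_n([t-\epsilon,t+\epsilon],y_n(t))\ge L(z_1).$$

Let $2\le u_1<u_2$ and $j\ge1$. Take $j$ distinct points $t\in(u_1,u_2)$, and let $y_n^*$ be the smallest of their levels. Then

$$\Lambda_n([0,u_1],y_n^*)\to0,\qquad\liminf\Lambda_n([u_1,u_2],y_n^*)\ge jL(z_1).\tag{3.14}$$

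Now consider any window for an interval $[s,t]$ with $s\ge2$, and choose $s<u_1<u_2<t$. Replace the left end of the random interval in (3.1) by $0$. Treating $z\ge y_n^*$ and $z<y_n^*$ separately, we see that this changes $\Phi_n(z)$ by at most

$$\lambda\Lambda_n([0,u_1],y_n^*)+\exp\{-\lambda\Lambda_n([u_1,u_2],y_n^*)\}+o(1).$$

Since $j$ in (3.14) is arbitrary, the change tends to $0$ uniformly in $z$.

By Lemma 2(i) and a diagonal argument, we can choose $t_n\in[3,4]$ such that $t_n+\varepsilon_nv\in D_n(\ell)$ eventually, for each rational $v$ and each rational $\ell\in(0,1]$. Pass to a subsequence along which $t_n$ converges. Let $A_n$ be the maps of the window with $v=0$ and $\ell=1$. Put

$$\Psi_n(u,z)=\exp\{-\Lambda_n([0,t_n+\varepsilon_nu],A_nz)\}.$$

By Lemma 2(ii) and the preceding paragraph, for rational $v,\ell$ as above and $\lambda=\ell^{-\kappa}$, the function

$$z\mapsto E\big[\Psi_n(v+\lambda^{-\theta}N,z)^\lambda\big]\tag{3.15}$$

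converges weakly to $H$ after an affine change of variable depending on $n$. No change is needed when $v=0$ and $\lambda=1$.

By Helly's theorem, along a subsequence $\Psi_n(\cdot,z)$ converges pointwise for every rational $z$. Let $\Psi$ be the version of the limit that is right continuous in $z$. Then (3.15) converges weakly to the function $H_{v,\lambda}$ of Lemma 4.

Since $H_{0,1}=H$ and $\Psi$ is monotone in $u$, every $\Psi(u,\cdot)$ is a proper distribution function. So every $H_{v,\lambda}$ is proper. It has the same end points as $H$, and is therefore nondegenerate. By (F1), it is of the type of $H$ for a dense set of $(v,\lambda)$ in $\mathbb R\times[1,\infty)$. Continuity in $(v,\lambda)$ and (F1) extend this to all such pairs. By Lemma 4, $H$ is classical or of type V.

Together with Example 1, this proves Theorem 1.

Q.E.D.

## 4. PROOF OF THEOREM 2

Remove a null set from $S$ so that each remaining point is a Lebesgue point of $f(\cdot)(1-G(j|\cdot))$ for every integer $j$. Let $x_0\in S$ satisfy $Z_F(x_0)=\infty$. Suppose that a limit $H$ at $x_0$ is of type IV or V, so that $z_*=-\infty$. Put $\eta=c\,4^{-\kappa}$ for type IV and $\eta=1$ for type V, and define

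$$q_n=\inf\{z:\Lambda_n([-1,1],z)\le\eta\}.$$

For every $j$ we have $\Lambda_n([-1,1],j)\sim2k(1-G(j|x_0))\to\infty$. Hence $q_n\to\infty$. There are therefore infinitely many $n$ such that $q_{n'}\ge q_n$ for all $n'\ge n$. We work along this subsequence.

Let $0<\ell<1$ and $n'=\lfloor(2/\ell)^\kappa n\rfloor$. For large $n$ we have $h_{n'}\le\ell h_n$. So for every $z<q_n$,

$$\Lambda_n([-\ell,\ell],z)\ge\frac n{n'}\,\Lambda_{n'}([-1,1],z)\ge\eta\,(\ell/2)^\kappa.\tag{4.1}$$

Take a window for $[-\frac12,\frac12]$, with maps $A_n$. Pass to a subsequence along which $A_n^{-1}q_n\to y\in[-\infty,\infty]$. By (3.2), $\Phi_n(q_n)\ge e^{-\eta}-o(1)$, so $y>-\infty$. By (4.1), Case A occurs for this window and this subsequence. Hence $H$ is not of type V, and must be of type IV.

The measure $\Lambda$ constructed in Case A satisfies $\Lambda(J,z)\le\eta$ for admissible $J$ and $z\ge y$. By (4.1), it also satisfies $\Lambda(J,z)>0$ whenever $z<y$ and $J$ is an open interval containing $0$.

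Choose $r\in(\frac18,\frac16)$ so that $J=(-3r,3r)$ and $J'=(-r,r)$ are admissible. Since $\omega=0$ and $\Lambda(J,\cdot)\ne0$, the interval $J$ is regular. The smallest zero $z'$ of $\Lambda(J',\cdot)$ is at least $y$. By (3.3),

$$\eta\ge\Lambda(J,z')=c\,(2r)^\kappa>c\,4^{-\kappa}=\eta,$$

which is a contradiction.

Q.E.D.
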